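\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\al}{\alpha}
\newcommand{\ab}{\bar{\alpha}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\xs}{x^{\ast}}
\newcommand{\fs}{f^{\ast}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Best Global Per-Iteration Decrease of Deterministic\\ High-order Methods on Uniformly Star-Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
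Kamzolov et al.\ proved that basic tensor methods converge globally superlinearly on uniformly star-convex functions, and asked how large a decrease of the functional gap can be guaranteed at each iteration. We answer this question for deterministic methods in high dimension that make a bounded number of oracle calls per iteration on average. Consider functions with a Lipschitz $p$-th derivative that are uniformly star-convex of degree $q\in[2,p]$, with initial condition number $\kappa$. Up to constants depending on $p$, $q$ and the number of calls per iteration, the best nondecreasing guarantee for the relative decrease at iteration $t$ is
\[
\kappa^{-1/p}\,(t/\log t)^{\frac{p+1}{2p}},
\]
as long as $t$ is below a small multiple of $T_\kappa\asymp\kappa^{2/(3p+1)}(\log\kappa)^{(p+1)/(3p+1)}$. After a large multiple of $T_\kappa$, the convergence can be doubly exponential. We prove the lower bound at every horizon in this range. We match it by a method that knows the problem parameters and solves its Taylor-model subproblems exactly. The logarithm disappears if the function is also convex. In particular, a deterministic second-order method needs $\Theta(\kappa^{2/7}\log^{3/7}\kappa)$ calls to halve a given bound on the gap of a strongly star-convex function, while $O(\kappa^{2/7})$ calls suffice in the convex case.
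\end{abstract}

\section{Introduction}
We study the oracle complexity of the problem
\begin{equation}
\min_{x\in\R^d} f(x),
\end{equation}
where $f$ has a minimizer $\xs$, with $\fs=f(\xs)$, and need not be convex. An integer $p\ge2$ and a real number $q\in[2,p]$ are fixed throughout.

\begin{definition}
The class $\cF=\cF(L,\mu,\Delta)$ consists of the functions $f\in C^p(\R^d)$, in any dimension $d$, that satisfy $f(x_0)-\fs\le\Delta$ at the starting point $x_0=0$, have an \textbf{$L$-Lipschitz $p$-th derivative},
\begin{equation}
\|D^pf(x)-D^pf(y)\|\le L\|x-y\|\qquad\forall x,y\in\R^d,
\label{eq:lip}
\end{equation}
and are \textbf{$\mu$-uniformly star-convex of degree $q$}: for all $x\in\R^d$ and $\al\in[0,1]$,
\begin{equation}
f(\al x+(1-\al)\xs)\le \al f(x)+(1-\al)\fs-\tfrac{\al(1-\al)\mu}{q}\|x-\xs\|^q.
\label{eq:star}
\end{equation}
\end{definition}

For $q=2$, property \eqref{eq:star} is called strong star-convexity. Letting $\al\to0$ and $\al\to1$ in \eqref{eq:star} gives
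\begin{equation}
\tfrac{\mu}{q}\|x-\xs\|^q\le f(x)-\fs\le\la\nabla f(x),x-\xs\ra .
\label{eq:growth}
\end{equation}
Hence a bound $U$ on the gap determines a bound on the distance to $\xs$ and a condition number:
\begin{equation}
R(U)=\left(\tfrac{qU}{\mu}\right)^{1/q},\qquad
\kappa(U)=\tfrac{L\,R(U)^{p+1}}{U}=\tfrac{qL}{\mu}R(U)^{p+1-q}.
\label{eq:kappa}
\end{equation}
We write $\kappa=\kappa(\Delta)$ and assume $\kappa\ge1$. Note that $\kappa(U)=\kappa\,(U/\Delta)^\nu$, where $\nu=\frac{p+1-q}{q}>0$.

\citet{kamzolov2024optami} call a method \emph{globally superlinear} if every iteration satisfies
\begin{equation}
f(x_{t+1})-\fs\le\zeta_t\,(f(x_t)-\fs)
\label{eq:rate}
\end{equation}
for a sequence $1>\zeta_0>\zeta_1>\dots$ that tends to zero. They prove this property on $\cF$ for the Cubic Regularized Newton Method \citep{nesterov2006cubic} and the Basic Tensor Method \citep{nesterov2021implementable}. In the worst case, their guaranteed decrease $1-\zeta_t$ stays of order $\kappa^{-1/p}$ during the first $\kappa^{1/p}$ iterations. They leave open whether accelerated methods can satisfy \eqref{eq:rate} in this sense, and what the best guarantee is.

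The existing lower bounds do not settle these questions. They show that $\Omega(\kappa^{2/(3p+1)})$ calls are needed to reach a small error \citep{arjevani2019oracle,kornowski2020high,bai2025tight}, which says little about the early iterations. Moreover, their hard functions are convex, and on convex functions this bound is attained \citep{kovalev2022first,carmon2022optimal}. So they cannot detect any extra cost of star-convexity. This leaves two questions:
\begin{center}\textit{
How fast can the guaranteed decrease $1-\zeta_t$ grow with $t$?\\
Is star-convexity as useful as convexity to a high-order method?}
\end{center}
For deterministic methods, the answers are expressed through
\begin{equation}
\ab_t=\kappa^{-1/p}\left(\frac{t+3}{\log(t+3)}\right)^{\frac{p+1}{2p}}
\qquad\text{and}\qquad
T_\kappa=\kappa^{\frac{2}{3p+1}}\bigl(\log(2+\kappa)\bigr)^{\frac{p+1}{3p+1}}.
\label{eq:profile}
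\end{equation}
The letters $c$ and $C$ denote positive constants that depend only on $p$ and $q$ and may change from line to line.

\medskip
\noindent\textbf{Contributions.}
\begin{enumerate}
\item \textbf{A lower bound at every horizon.} For $n\le cT_\kappa$, no deterministic method can guarantee a relative decrease larger than $Cn\ab_n$ on $\cF$ after $n$ calls, even in dimension $O(n)$ (Theorem~\ref{thm:lower}). With $O(1)$ calls per iteration, every nonincreasing sequence in \eqref{eq:rate} therefore has $1-\zeta_t=O(\ab_t)$ for $t$ up to a small multiple of $T_\kappa$ (Corollary~\ref{cor:rate}).
\item \textbf{A matching globally superlinear method.} We give a deterministic accelerated method that makes at most $3t$ calls in its first $t$ iterations. It satisfies \eqref{eq:rate} with $1-\zeta_t=c\ab_t$ up to an iteration $t_\ast\le CT_\kappa$, and with doubly exponentially small $\zeta_t$ afterwards (Theorem~\ref{thm:upper}). It uses $L,\mu,\Delta$ and exact solutions of Taylor-model subproblems.
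\item \textbf{Star-convexity is strictly harder than convexity.} The deterministic complexity of reaching the gap $\Delta/2$ on $\cF$ is $\Theta(T_\kappa)$ (Corollary~\ref{cor:complexity}). On the convex members of $\cF$, both logarithms in \eqref{eq:profile} can be removed (Theorem~\ref{thm:convex}).
\end{enumerate}
For example, let $p=q=2$. During the first $c\kappa^{2/7}\log^{3/7}\kappa$ iterations, a deterministic method with three calls per iteration can improve the decrease $\kappa^{-1/2}$ of the Cubic Regularized Newton Method by a factor of order $(t/\log t)^{3/4}$, and by no more.

\section{Basic Methods and Oracle Model}
\textbf{Notation.} Norms of vectors are Euclidean, and norms of derivatives are operator norms. The closed ball with center $v$ and radius $\theta$ is $\cB(v,\theta)$. The sequence $\ab_t$ is strictly increasing, and $\log(T_\kappa+3)\asymp\log(2+\kappa)$. Substituting into \eqref{eq:profile}, we get, for every $A\ge1$,
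\begin{equation}
\ab_t\le CA/T_\kappa\qquad\text{for all } t\le AT_\kappa.
\label{eq:atT}
\end{equation}

\noindent\textbf{Oracle.} A call at $x$ returns $f(x),Df(x),\dots,D^pf(x)$. The call at $x_0$ is free. A deterministic method chooses its queries and iterates as arbitrary functions of $L,\mu,\Delta,d$ and the previous answers. The iterates need not be queries. The method \emph{makes $J$ calls per iteration} if, for every $t$, it produces $x_t$ after at most $Jt$ calls in total.

\medskip
\noindent\textbf{High-order model.} Let $\Phi_x$ be the Taylor polynomial of $f$ of degree $p$ at $x$. By \eqref{eq:lip},
\begin{equation}
|f(y)-\Phi_x(y)|\le\tfrac{L}{(p+1)!}\|y-x\|^{p+1},\qquad
\|\nabla f(y)-\nabla\Phi_x(y)\|\le\tfrac{L}{p!}\|y-x\|^{p}.
\label{eq:taylor}
\end{equation}
The step of the Basic Tensor Method is
\begin{equation}
x^+\in\argmin_y\left\{\Phi_x(y)+\tfrac{pL}{(p+1)!}\|y-x\|^{p+1}\right\}.
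\label{eq:basic}
\end{equation}
We use the one-step estimate of \citet{kamzolov2024optami} in the following form.

\begin{lemma}\label{lem:basic}
Let $f\in\cF$ and $f(x)-\fs\le U$. If $\al\ge0$ and $\kappa(U)\al^p+\al\le1$, then $f(x^+)-\fs\le(1-\al)(f(x)-\fs)$.
\end{lemma}
\begin{proof}
By \eqref{eq:taylor}, $f(x^+)\le f(y)+L\|y-x\|^{p+1}$ for all $y$. Taking $y=x+\al(\xs-x)$ and using \eqref{eq:star}--\eqref{eq:kappa}, we get
\[
f(x^+)-\fs\le(1-\al)(f(x)-\fs)-\tfrac{\al\mu}{q}\|x-\xs\|^q\bigl(1-\al-\kappa(U)\al^p\bigr).\qedhere
\]
\end{proof}

\section{Lower Bound for the Global Per-Iteration Decrease}\label{sec:lower}
We first bound the total decrease after a given number of calls. The bound for a single iteration then follows.

\begin{theorem}\label{thm:lower}
Let $1\le n\le cT_\kappa$ and $d\ge Cn$. For every deterministic method that makes at most $n$ calls and returns a point $\hat x$, there is $f\in\cF$ on $\R^d$ such that
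\[
f(\hat x)-\fs\ge(1-Cn\ab_n)\,(f(x_0)-\fs)\qquad\text{and}\qquad f(\hat x)-\fs>\Delta/2 .
\]
\end{theorem}

\begin{corollary}\label{cor:rate}
Suppose that a deterministic method makes $J\in\mathbb N$ calls per iteration and satisfies \eqref{eq:rate} for all $f\in\cF$, where $1\ge\zeta_0\ge\zeta_1\ge\dots\ge0$. Then
\[
1-\zeta_t\le CJ^{\frac{3p+1}{2p}}\,\ab_t\qquad\text{whenever } J(t+1)\le cT_\kappa .
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lower} with $\hat x=x_{2t+1}$ and $n=J(2t+1)$. By \eqref{eq:atT}, $Cn\ab_n\le\frac12$ if $c$ is small. We get
$e^{-(t+1)(1-\zeta_t)}\ge\zeta_t^{t+1}\ge\prod_{s=0}^{2t}\zeta_s\ge1-Cn\ab_n\ge e^{-2Cn\ab_n}$.
It remains to use $n\le 2J(t+1)$ and $\ab_n\le(2J)^{\frac{p+1}{2p}}\ab_t$.
\end{proof}

Theorem~\ref{thm:lower} is a rescaling of the next statement.

\begin{proposition}\label{prop:hard}
There are constants $K\ge3$, $N_0$ and $\mu_0>0$ with the following property. Let $N\ge N_0$, $d\ge4N+1$ and $0<\delta\le\frac1{9KN}$. Let a deterministic rule choose $z_1=0,z_2,\dots,z_N\in\R^d$, each point from the oracle answers at the preceding ones. Then there is a $\mu_0$-uniformly star-convex function $F$ of degree $q$, with $\min F=0$, such that $D^pF$ is Lipschitz with constant $C(N/\log N)^{\frac{p+1}{2}}\delta^{-p}$ and the points chosen on $F$ satisfy
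\[
F(z_1)\le2+9N\delta,\qquad F(z_t)\ge2-9N\delta\quad(1\le t\le N).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $N=\max\{n+2,N_0\}$. We take $f(x)=\frac\Delta3F(sx)$ with $s=(3q/\mu_0)^{1/q}/R(\Delta)$. The points $z_t/s$ are $x_0$, the queries, and copies of $\hat x$. Then $f$ satisfies \eqref{eq:star} and $f(x_0)-\fs\le\Delta$. It satisfies \eqref{eq:lip} if $\delta=C\ab_n$ with $C$ large. By \eqref{eq:atT}, this $\delta$ is admissible when $n\le cT_\kappa$. Finally, $\frac{2-9N\delta}{2+9N\delta}\ge1-9N\delta$ and $\frac\Delta3(2-9N\delta)>\frac\Delta2$.
\end{proof}

Before the proof of Proposition~\ref{prop:hard}, we explain the idea. Take a chain of $N$ coordinates, in which each call reveals one new coordinate and allows a decrease $\delta$. If its slope is $G$, its smoothness constant is of order $G^{p+1}\delta^{-p}$. Star-convexity requires $\la\nabla F(x),x-\xs\ra\gtrsim1$. The usual way to ensure this is to move $\xs$ by $1/G$ in each coordinate, which forces $G\gtrsim\sqrt N$.

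We will move only $N/\log N$ coordinates that far. Away from the queries, the required slope comes from a direction that the method never sees. At most of the queries, it comes from a small saw-tooth whose descending side is placed at the query. The method needs about $\log N$ nearby queries to find an ascending side, and only then do we move a coordinate of $\xs$. Hence $G\asymp\sqrt{N/\log N}$ is enough.

\subsection{The hard function}
The constants $C_1$ and $K$ used below are fixed in Section~\ref{sec:verify}, and $N_0$ is chosen last. We use without further comment inequalities that hold for all large $N$. Put
\[
m=\left\lfloor\tfrac{\log N}{10p}\right\rfloor,\qquad G=K\sqrt{\tfrac Nm},\qquad r=\tfrac\delta G,\qquad
\lambda_j=\tfrac{4^{-j}r}{24m}\ \ (0\le j\le m),\qquad \ell=\tfrac{\lambda_m}{m^2}.
\]
Note that $\ell\le r\le\delta\le1/N$. Fix three monotone $C^\infty$ functions on $\R$:
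\begin{itemize}
\item $\Psi=0$ on $(-\infty,\frac12]$ and $\Psi=1$ on $[1,\infty)$;
\item $\Xi=0$ on $(-\infty,-4]$, $\Xi'=1$ on $[-3,3]$, and $\Xi=8$ on $[4,\infty)$;
\item $\Upsilon=0$ on $(-\infty,\frac18]$, $\Upsilon'=-1$ on $[\frac14,\frac34]$, and $\Upsilon=-1$ on $[\frac78,\infty)$.
\end{itemize}

\paragraph{Coordinates.}
We choose an orthonormal system while the method runs. The vectors $e'_1,\dots,e'_N$ are fixed at the start. When $z_t$ is received, we add vectors $e_t$ and $e'_{N+t}$ orthogonal to $z_1,\dots,z_t$. At the end, we add $e_0$ orthogonal to all the queries. This is possible since $d\ge4N+1$. Define
\[
a_k(x)=\tfrac{\la e_k,x\ra}{r}\ \ (1\le k\le N),\qquad
y_i(x)=\left(1-\tfrac iN\right)_++\sqrt N\la e'_i,x\ra\ \ (1\le i\le2N),\qquad h(x)=1-\la e_0,x\ra,
\]
and $a_0\equiv y_0\equiv1$. By construction,
\begin{equation}
a_k(z_t)=0\ \ (k\ge t),\qquad y_i(z_t)=0\ \ (i\ge N+t),\qquad h(z_t)=1.
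\label{eq:zero}
\end{equation}

\paragraph{Two chains.}
Let
\begin{gather*}
P=\delta\sum_{k=1}^N\bigl[\Psi(-a_{k-1})\Xi(-a_k)-\Psi(a_{k-1})\Xi(a_k)\bigr],\qquad
W=\frac{N^p}{m^{(p+1)/2}}\sum_{i=1}^{2N}\left(y_{i-1}-y_i-\tfrac1N\right)_+^{p+1},\\
\psi=\frac mN\sum_{i=1}^{2N}\Upsilon(y_i),\qquad b=\frac mN\sum_{i=1}^{2N}\Upsilon'(y_i)(y_i-1)\ \ge0 .
\end{gather*}
The function $P$ is a variant of the chain of \citet{carmon2020lower}, and $W$ is a variant of the chain of \citet{nesterov2021implementable}. The saw-tooth will be built along $\psi$. The role of $W$ is to penalize the points where $\psi$ is nearly flat in the direction of $\xs$.

In these sums, each coordinate occurs in at most two terms, and $\sum_i|\xi_i|^k\le\|\xi\|^k$ for $k\ge2$. Therefore, for $1\le k\le p+1$,
\begin{equation}
\begin{gathered}
|P|\le8N\delta,\qquad\|D^kP\|\le CGr^{-p},\qquad
\|D^k\psi\|+\|D^kb\|\le CmN^{\frac{k-1}2}\le Cm\ell^{1-k},\\
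D^pW\text{ is Lipschitz with constant }CN^p(N/m)^{\frac{p+1}2}\le CGr^{-p}.
\end{gathered}
\label{eq:chainbounds}
\end{equation}
For $k=1$, the bound on $P$ comes from $\|\nabla P\|\le CG\sqrt N$.

\paragraph{The saw-tooth.}
Define the \emph{depth} of the $t$-th query by
\[
j(t)=1+\max\{j(s):\ s<t,\ \|z_s-z_t\|\le6\lambda_0\},\qquad\max\emptyset=0 .
\]
The query is \emph{shallow} if $j(t)\le m$ and \emph{deep} otherwise. The next lemma replaces $\psi$ by a staircase that is flat at all shallow queries. The main point is that its slope does not grow with the depth. The proofs of this lemma and of the next two are in Appendix~\ref{ap:lemmas}.

\begin{lemma}\label{lem:stair}
There are numbers $u_t$, one for each shallow query, and a function $u\in C^\infty(\R^d)$ with the following properties, where $C$ does not depend on $K$.
\begin{enumerate}
\item[(a)] If $z_t$ is shallow, then $u=u_t$ on $\cB(z_t,\ell)$, and $u_t$ is determined by the data $(z_s,\psi(z_s))_{s\le t}$. If $z_t$ is deep, then near $z_t$ the value $u(x)$ is a function of $(x,\psi(x))$ that is determined by the same data.
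\item[(b)] $|\psi-u|\le3\lambda_0$, and $|\la\nabla u,\xi\ra|\le C\bigl(\|\xi\|+|\la\nabla\psi,\xi\ra|\bigr)$ for all $\xi\in\R^d$.
\item[(c)] $\|D^ku\|\le C\lambda_0\ell^{-k}$ for $1\le k\le p+1$.
\end{enumerate}
\end{lemma}

Put
\begin{equation}
\omega=\frac{\psi-u}{1+b},\qquad H=P+C_1\omega,\qquad\text{so that}\qquad|H|\le8N\delta+3C_1\lambda_0\le9N\delta\le\tfrac1K .
\label{eq:H}
\end{equation}

\paragraph{The answers.}
Let $\Gamma(x)=\gamma(\|x\|)\geq0$, where $\gamma(0)=\gamma'(0)=0$ and $\gamma''(s)=\Psi(s-4)s^{q-2}$. We answer the query $z_t$ with the value and the derivatives at $z_t$ of
\begin{equation}
2+\Gamma+W+H .
\label{eq:answers}
\end{equation}
This answer is available at time $t$. Indeed, by \eqref{eq:zero}, every term of $P$, $W$, $\psi$ and $b$ that contains a vector chosen later vanishes near $z_t$. By Lemma~\ref{lem:stair}(a), the function $u$ is already determined near $z_t$. So the points $z_1,\dots,z_N$ are well defined. It remains to find a suitable function $F$ that equals \eqref{eq:answers} near each of them.

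\paragraph{The minimizer.}
A deep query is the end of a sequence of $m+1$ queries whose consecutive distances are at most $6\lambda_0=\frac r{4m}$. So more than $m$ queries, counted with multiplicity, lie within distance $r/4$ of it. Take a maximal set of deep queries with pairwise distances greater than $r/2$, and call them \emph{centers}. There are at most $N/m$ centers, and every deep query is within distance $r/2$ of one of them.

For a center $z$, let $k(z)$ be the least $k\ge1$ with $|a_k(z)|\le2$. It exists because $a_N(z)=0$. For $k=k(z)$, we have
\begin{equation}
|a_{k-1}|\ge1\quad\text{and}\quad|a_k|\le3\qquad\text{on }\cB(z,r).
\label{eq:active}
\end{equation}
Let $\xs$ be the point in the span of the chosen vectors with
\[
h(\xs)=0,\qquad y_i(\xs)=1\ \ (1\le i\le 2N),\qquad
a_k(\xs)=\begin{cases}4+K/\delta&\text{if $k=k(z)$ for some center $z$},\\4&\text{otherwise.}\end{cases}
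\]
Then $\|\xs\|^2\le1+2+\bigl(4r\sqrt N+\frac KG\sqrt{N/m}\bigr)^2\le9$. For a differentiable function $g$, we write
\[
\varrho=\|x-\xs\|,\qquad\partial g(x)=\la\nabla g(x),x-\xs\ra,\qquad\beta[g]=\partial g-g .
\]
In particular, $\partial h=h$, $\partial y_i=y_i-1$ and $\partial\psi=b$.

\paragraph{The global extension.}
Let $S=\{x:\min_t\|x-z_t\|<\ell\}$.

\begin{lemma}\label{lem:frame}
There is $F_0\in C^\infty(\R^d)$ with $F_0(\xs)=0$, $\nabla F_0(\xs)=0$, $\|D^{p+1}F_0\|\le C$ and $\beta[F_0]\ge c_0\varrho^q$, such that $F_0=h^2+\Gamma$ on $\{h\ge\frac12\}$. The constant $c_0>0$ does not depend on $C_1$ or $K$.
\end{lemma}

\begin{lemma}\label{lem:cutoff}
There is $\chi\in C^\infty(\R^d;[0,1])$ that equals $1$ near each query, vanishes near each point outside $S$, and satisfies $\|D^k\chi\|\le C(m^2/\ell)^k$ for $k\le p+1$.
\end{lemma}

Put $\epsilon=\ell/m^3$ and define the functions of one variable
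\begin{gather*}
\Lambda_K(h)=(1+K(h-1))_+^{p+1},\qquad\Lambda(h)=h^2+\Lambda_K(h),\\
\sigma(h)=\Psi\!\left(2K(h-1)+\tfrac32\right),\qquad
\eta(h)=(\Lambda(h)-2)\left(1-\Psi\!\left(\tfrac{|h-1|}\epsilon\right)\right).
\end{gather*}
Here $\sigma=0$ for $h\le1-\frac1{2K}$ and $\sigma=1$ for $h\ge1-\frac1{4K}$. Since $\Lambda(1)=2$ and $\Lambda$ increases for $h>0$, we have
\begin{equation}
|\eta^{(k)}|\le C\epsilon^{1-k}\ \ (0\le k\le p+1),\qquad\eta'\le\Lambda'\ \text{ for }h>0,\qquad|\eta|\le1,\qquad|\eta|\,\|\nabla\chi\|\le\tfrac Cm\le1 .
\label{eq:eta}
\end{equation}
The hard function is
\begin{equation}
F=F_0+\Lambda_K(h)-\chi\,\eta(h)+W+\sigma(h)H .
\label{eq:F}
\end{equation}

\subsection{Proof of Proposition~\ref{prop:hard}}\label{sec:verify}

\paragraph{Values.}
Near each query, $\chi=\sigma=1$, $\eta=\Lambda-2$ and $F_0=h^2+\Gamma$. So $F$ equals \eqref{eq:answers} there, and the method chooses the points $z_1,\dots,z_N$ when it runs on $F$. The functions $\Gamma$ and $W$ are nonnegative and vanish at $z_1=0$. Hence \eqref{eq:H} gives the stated bounds on $F(z_t)$.

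\paragraph{Smoothness.}
The choice of $m$ gives $4^{m(p+1)}\le N^{1/4}$. By \eqref{eq:chainbounds}, Lemma~\ref{lem:stair} and the Leibniz rule, for $0\le k\le p+1$,
\[
\|D^k\omega\|\le C\lambda_0\ell^{-(p+1)}\le Cm^{3p+2}N^{1/4}r^{-p}\le CGr^{-p}.
\]
Similarly, $\|D^{p+1}(\chi\,\eta(h))\|\le C\epsilon^{-p}\le Cm^{6p}N^{1/4}r^{-p}\le CGr^{-p}$. The derivatives of $\sigma$ are bounded by $C$, and the $p$-th derivatives of $F_0$ and $\Lambda_K$ are $C$-Lipschitz. Together with \eqref{eq:chainbounds}, this shows that $D^pF$ is Lipschitz with constant $CGr^{-p}=CG^{p+1}\delta^{-p}$, as required.

\paragraph{Radial slopes.}
We now estimate $\partial P$, $\partial W$ and $\partial\omega$.

The function $P$ is nonincreasing in each variable $a_k$, and its partial derivative in $a_k$ vanishes for $a_k\ge4$. Since $a_k(\xs)\ge4$, each coordinate makes a nonnegative contribution to $\partial P$. Under \eqref{eq:active}, the partial derivative in $a_k$ is at most $-\delta$. Thus
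\begin{equation}
\partial P\ge0\ \text{ on }\R^d,\qquad\partial P\ge K\ \text{ on }\cB(z_t,\ell)\text{ for deep }z_t .
\label{eq:dP}
\end{equation}

Since $\partial(y_{i-1}-y_i)=y_{i-1}-y_i$, we have $\partial W\ge(p+1)W$, and so $\beta[W]\ge W\ge0$. We claim that for each constant $A>0$ there is $c(A)>0$ such that
\begin{equation}
x\in S\ \text{ and }\ W(x)\le A\qquad\Longrightarrow\qquad b(x)\ge c(A).
\label{eq:lever}
\end{equation}
On $S$, we have $y_0=1$ and $y_{2N}\le\sqrt N\ell<\frac14$. Let $i_1$ be the first index with $y_{i_1}<\frac14$. Let $i_0$ be the last index before it with $y_{i_0}>\frac34$, and put $\xi=(i_1-i_0)m/N$. By H\"older's inequality,
\[
\tfrac12\le y_{i_0}-y_{i_1}\le\tfrac{i_1-i_0}N+A^{\frac1{p+1}}m^{\frac12}\left(\tfrac{i_1-i_0}N\right)^{\frac p{p+1}}\le\xi+A^{\frac1{p+1}}\xi^{\frac p{p+1}} .
\]
So $\xi$ is bounded below in terms of $A$ and $p$. The coordinates strictly between $i_0$ and $i_1$ lie in $[\frac14,\frac34]$. Hence $b\ge\frac14(\xi-\frac mN)$, which proves \eqref{eq:lever}.

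Finally,
\[
\partial\omega=\frac{b-\partial u}{1+b}-\frac{(\psi-u)\,\partial b}{(1+b)^2}.
\]
The formula for $b$ gives $|\partial b|\le Cm$, so the last term is at most $Cm\lambda_0\le Cr$ in absolute value. By Lemma~\ref{lem:stair}(b), $|\partial u|\le C(\varrho+b)$. So there is a constant $C_2$, independent of $C_1$ and $K$, such that
\begin{equation}
\partial\omega\ge-C_2(1+\varrho)\ \text{ on }\R^d,\qquad
\partial\omega\ge\tfrac b{1+b}-C_2r\ \text{ on }\cB(z_t,\ell)\text{ for shallow }z_t .
\label{eq:domega}
\end{equation}

\paragraph{Choice of the constants.}
Define, in this order,
\begin{gather*}
C_0=6+2^{p+1}+\max_{\varrho\ge0}\left(\varrho-\tfrac{c_0}4\varrho^q\right),\qquad
C_1=(C_0+1)\left(1+\tfrac1{c(C_0+1)}\right),\\
C_3=\max_{\varrho\ge0}\left(C_1C_2(1+\varrho)-\tfrac{c_0}4\varrho^q\right),\qquad
K=1+2^p\bigl(C_0+C_3+2\|\Psi'\|_\infty\bigr),
\end{gather*}
where $c(\cdot)$ is the function in \eqref{eq:lever}. Then $C_1\partial\omega\ge-C_3-\frac{c_0}4\varrho^q$ on $\R^d$.

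\paragraph{Star-convexity.}
We show that
\begin{equation}
\beta[F]\ge\tfrac{c_0}2\varrho^q\qquad\text{on }\R^d .
\label{eq:beta}
\end{equation}

\emph{Points outside $S$.} Here $\chi$ vanishes locally, and $\beta[\Lambda_K(h)]=(1+K(h-1))_+^p(pKh+K-1)\ge0$. If $h\le1-\frac1{2K}$, then $\beta[F]\ge\beta[F_0]$ and we are done. Otherwise, $\beta[\Lambda_K(h)]\ge2^{-p}(K-1)$. By \eqref{eq:H} and \eqref{eq:dP},
\[
\beta[\sigma(h)H]=\sigma\,\partial H+(h\sigma'-\sigma)H\ge-C_3-\tfrac{c_0}4\varrho^q-2\|\Psi'\|_\infty-1 .
\]
The choice of $K$ now gives \eqref{eq:beta}.

\emph{Points of $S$.} Here $|h-1|<\ell\le\frac1{4K}$, so $F=\Gamma+(\Lambda(h)-\chi\eta(h))+W+H$. We have $\beta[\Gamma]=\beta[F_0]-h^2\ge c_0\varrho^q-2$. By \eqref{eq:eta},
\[
\beta[\Lambda(h)-\chi\eta(h)]=h(\Lambda'-\chi\eta')-\eta\,\partial\chi-\Lambda+\chi\eta\ge-\varrho-3-2^{p+1}.
\]
Together with $|H|\le1$, this gives
\[
\beta[F]\ge\tfrac{3c_0}4\varrho^q-C_0+W+\partial P+C_1\partial\omega .
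\]
Suppose that $x$ is within distance $\ell$ of a deep query. Then $\partial P\ge K\ge C_0+C_3$, and \eqref{eq:beta} follows. Suppose instead that $x$ is within distance $\ell$ of a shallow query. Then $C_1\partial\omega\ge C_1\frac b{1+b}-1$ by \eqref{eq:domega}. By \eqref{eq:lever} and the choice of $C_1$, one of the nonnegative numbers $W$ and $C_1\frac b{1+b}$ is at least $C_0+1$. Again \eqref{eq:beta} follows.

Near $\xs$ we have $F=F_0$, so $F(\xs)=0$ and $\nabla F(\xs)=0$. Fix $x$ and let $\varphi(\al)=F(\xs+\al(x-\xs))/\al$. Then $\varphi(0+)=0$, and \eqref{eq:beta} gives $\varphi'(\al)\ge\frac{c_0}2\al^{q-2}\varrho^q$. Hence $F\ge0$, and for $\al\in(0,1]$,
\[
F(x)-\varphi(\al)\ge\tfrac{c_0}{2(q-1)}(1-\al^{q-1})\varrho^q\ge\tfrac{c_0}{2(q-1)}(1-\al)\varrho^q .
\]
Multiplying by $\al$ gives \eqref{eq:star} with $\mu_0=\frac{qc_0}{2(q-1)}$. \qed

\section{A Matching Method with Global Superlinear Convergence}\label{sec:upper}
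We now show that the bound of Corollary~\ref{cor:rate} is attained by one method, at all horizons simultaneously.

\begin{theorem}\label{thm:upper}
There are a deterministic method that makes $3$ calls per iteration and an integer $t_\ast\le CT_\kappa$ such that \eqref{eq:rate} holds for all $f\in\cF$ and $t\ge0$ with
\[
\zeta_t=1-c\,\ab_t\quad(t<t_\ast),\qquad\zeta_t=2^{-\left(\frac{p+1}q\right)^{t-t_\ast}}\quad(t\ge t_\ast).
\]
This sequence decreases strictly to zero.
\end{theorem}

The method keeps a current point $x$ and an estimate $v$ of $\xs$. It tries a step from $x$ towards a ball around $v$. A successful trial costs two calls and gives the next iterate. A failed trial leads to a better $v$, at a logarithmic cost. We choose the ball large enough that failures are correspondingly rare.

\subsection{Trial steps and cuts}
Fix a ball $\cB(v,\theta)$. For a point $a$ and $s\ge0$, let
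\[
Q_s(a)=e^{-s}a+(1-e^{-s})\cB(v,\theta).
\]
This is a ball of radius at most $s\theta$, and $a'\in Q_s(a)$ implies $Q_{s'}(a')\subseteq Q_{s+s'}(a)$. Let $\cT(a,s)$ be a global minimizer over $Q_s(a)$ of the Taylor polynomial at the center of this ball. Computing and querying this point takes two calls. By \eqref{eq:taylor},
\begin{equation}
f(\cT(a,s))\le\min_{Q_s(a)}f+L(s\theta)^{p+1}.
\label{eq:trial}
\end{equation}
For a differentiable function $g$, put
\[
\Theta_g(z)=\min_{w\in\cB(v,\theta)}\la\nabla g(z),w-z\ra=\la\nabla g(z),v-z\ra-\theta\|\nabla g(z)\| .
\]

\begin{lemma}\label{lem:cut}
Let $f$ satisfy \eqref{eq:lip}, and let $s,\theta>0$ and $Ls^p\theta^{p+1}\le E$. Let $D$ bound the diameter of the convex hull of $x$ and $\cB(v,\theta)$. If $f(\cT(x,s))>f(x)-sE$, then $2\lceil2\log_2(D/\theta)\rceil+1$ further calls suffice to find and query a point $z$ with $\Theta_f(z)\ge-5E$.
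\end{lemma}
\begin{proof}
Put $s_i=2^{-i}s$, $E_i=(3-2^{-i})E$ and $I=\lceil2\log_2(D/\theta)\rceil$. For the step $s_i$, the error term in \eqref{eq:trial} is at most $2^{-i}Es_i$. We construct queried points $a_0=x,a_1,\dots,a_I$ such that
\begin{equation}
\min_{Q_{s_i}(a_i)}f\ge f(a_i)-E_is_i .
\label{eq:blocked}
\end{equation}
For $i=0$, this follows from the assumption and \eqref{eq:trial}. For $i\ge1$, compute $a'=\cT(a_{i-1},s_i)$.
\begin{itemize}
\item If $f(a')\le f(a_{i-1})-E_{i-1}s_i$, put $a_i=a'$. Then $Q_{s_i}(a_i)\subseteq Q_{s_{i-1}}(a_{i-1})$, and on this set $f\ge f(a_{i-1})-2E_{i-1}s_i\ge f(a_i)-E_{i-1}s_i$.
\item Otherwise, put $a_i=a_{i-1}$. Then \eqref{eq:blocked} follows from \eqref{eq:trial} and $E_i=E_{i-1}+2^{-i}E$.
\end{itemize}

Let $a=a_I$ and $\mathcal C=\bigcup_{0\le s'\le s_I}Q_{s'}(a)$. We first show that $\mathcal C$ contains a good point. Let $(\bar z,\bar s)$ minimize $f(z)+3Es'$ over the compact set $\{(z,s'):0\le s'\le s_I,\ z\in Q_{s'}(a)\}$. By \eqref{eq:blocked} and $E_I<3E$, every pair with $s'=s_I$ has a larger value than $(a,0)$. So $\bar s<s_I$. For $w\in\cB(v,\theta)$ and small $\varepsilon>0$, the pair $(e^{-\varepsilon}\bar z+(1-e^{-\varepsilon})w,\ \bar s+\varepsilon)$ is feasible. Differentiating at $\varepsilon=0$ gives $\Theta_f(\bar z)\ge-3E$.

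All these points lie in the convex hull of $x$ and $\cB(v,\theta)$, and $\mathcal C\subseteq\cB(a,s_ID)$. By \eqref{eq:taylor}, on $\mathcal C$ we have
\[
|\Theta_f-\Theta_{\Phi_a}|\le L(s_ID)^pD\le2^{-Ip}(D/\theta)^{p+1}E\le E .
\]
Hence a maximizer $z$ of $\Theta_{\Phi_a}$ over $\mathcal C$ satisfies $\Theta_f(z)\ge-5E$. Finding it needs no oracle calls.
\end{proof}

\subsection{A fixed decrease at every iteration}
Algorithm~\ref{alg:block} produces an infinite sequence of iterates. Apart from a bounded total overhead, each of them costs at most two calls and decreases the gap by a prescribed fraction $\al$.

\begin{algorithm}[ht]
\caption{Tensor Method with a Prescribed Decrease}\label{alg:block}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a queried point $x$, a bound $U\ge f(x)-\fs$, a decrease $\al\in(0,\frac12]$.
\WHILE{$\kappa(U)\al^p>\frac12$}
\STATE $n=\lceil100(\kappa(U)\al^p)^{2/(p+1)}\rceil$, \ $\theta=R(U)/\sqrt n$, \ $s=10\al$, \ $E=U/10$, \ $D=4R(U)$
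\STATE $v=x$, \ $\mathcal X=\cB(x,R(U))$
\REPEAT
\STATE $x'=\cT(x,s)$
\IF{$f(x')\le f(x)-\al U$}
\STATE $x=x'$, and output $x$ as the next iterate
\ELSE
\STATE find $z$ by Lemma~\ref{lem:cut}
\STATE $v=\operatorname{proj}_{\mathcal X}\bigl(v-\theta\nabla f(z)/\|\nabla f(z)\|\bigr)$, or keep $v$ if $\nabla f(z)=0$
\ENDIF
\UNTIL{$n$ trials have failed in this loop}
\STATE replace $x$ by the point of least value among $x$ and the $n$ points $z$, and set $U=U/2$
\ENDWHILE
\STATE apply the step \eqref{eq:basic} repeatedly, querying and outputting each new point
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:block}
Let $f\in\cF$, and let $\xi=\kappa(U)\al^p$ for the input of Algorithm~\ref{alg:block}. The gap of each iterate is at most $1-\al$ times the gap of the preceding one, starting from the input point. For every $k$, the first $k$ iterates take at most $2k+C\xi^{2/(p+1)}\log(2+\xi)$ calls.
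\end{lemma}
\begin{proof}
We first check that the bound $f(x)-\fs\le U$ is preserved. Suppose that it holds at the start of a pass of the outer loop. Then $\xs\in\mathcal X$, and $\|x-\xs\|\le R(U)$ throughout the pass. Thus $\|x-v\|\le3R(U)$, and $D$ is a valid bound in Lemma~\ref{lem:cut}. The choice of $n$ gives $Ls^p\theta^{p+1}\le E$, and $sE=\al U$. So the lemma applies to each failed trial. By \eqref{eq:growth},
\[
\la\nabla f(z),v-\xs\ra\ge\theta\|\nabla f(z)\|+f(z)-\fs-U/2 .
\]
If $f(z)-\fs>U/2$, then $\nabla f(z)\ne0$ and the update decreases $\|v-\xs\|^2$ by more than $\theta^2$. This cannot happen $n$ times, since initially $\|v-\xs\|^2\le n\theta^2$. Hence one of the points $z$ has gap at most $U/2$, and the bound is preserved.

A successful trial decreases $f$ by at least $\al U\ge\al(f(x)-\fs)$, and $f(x)$ does not increase between outputs. In the last line, $\kappa(U)\al^p+\al\le1$, so Lemma~\ref{lem:basic} applies. This proves the first claim.

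Each output costs at most two calls, and each failed trial costs at most $C\log(2+\xi)$ calls. In pass $j=0,1,\dots$, we have $\kappa(U)\al^p=2^{-j\nu}\xi>\frac12$, so $n\le C(2^{-j\nu}\xi)^{2/(p+1)}$. Summing over $j$ proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We call the term $C\xi^{2/(p+1)}\log(2+\xi)$ in Lemma~\ref{lem:block} the overhead of a run. The method has three phases, and each run starts from the latest iterate. Let $t_1=\lceil AT_\kappa\rceil$, where the constant $A\geq1$ is fixed below.

\emph{Phase 1: the iterates $x_1,\dots,x_{t_1}$.} For $k=0,1,\dots$, produce the iterates $x_t$ with $2^k\le t<2^{k+1}$ by a run of Algorithm~\ref{alg:block} with
\[
U=\Delta,\qquad\al=\min\left\{\tfrac12,\ c'\kappa^{-1/p}\left(\tfrac{2^k}{k+1}\right)^{\frac{p+1}{2p}}\right\}.
\]
If the constant $c'$ is small, the overhead of this run is at most $2^{k-2}$. So the total overhead before $x_t$ is produced is at most $t/2$.

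\emph{Phase 2.} Let $\kappa_j=2^{-j\nu}\kappa$. For $j=0,1,\dots$, as long as $\kappa_j>\frac12$, produce $n_j=\lceil T_{\kappa_j}\rceil+1$ iterates by a run with $U=2^{-j}\Delta$ and $\al=1/n_j$. Each run at least halves the gap, so these bounds $U$ are valid. By \eqref{eq:profile}, the overhead of run $j$ is at most
\[
C\bigl(\kappa_jT_{\kappa_j}^{-p}\bigr)^{\frac2{p+1}}\log(2+\kappa_j)=CT_{\kappa_j}.
\]
We have $n_j\le CT_{\kappa_j}$ and $\sum_jT_{\kappa_j}\le CT_\kappa$. Choose $A$ so that the total overhead of this phase is at most $t_1/2$. The phase ends at an iterate $x_{t_\ast}$ with $t_\ast\le CT_\kappa$, and with a bound $U$ on its gap such that $\kappa(U)\le\frac12$.

\emph{Phase 3.} Apply the step \eqref{eq:basic}. By Lemma~\ref{lem:basic} with $\al=1-\kappa(U)$, the gap is multiplied by at most $\kappa(U)$. We may then replace $U$ by $\kappa(U)U$, which replaces $\kappa(U)$ by $\kappa(U)^{1+\nu}$. Since $1+\nu=\frac{p+1}q$, this gives the stated $\zeta_t$ for $t\ge t_\ast$.

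In total, $x_t$ takes at most $2t+t/2+t/2=3t$ calls. By \eqref{eq:atT}, $\ab_t\le C/T_\kappa$ for $t\le t_\ast$. So the values of $\al$ used in the first two phases are at least $c\ab_t$. If $c$ is small, then also $c\ab_{t_\ast}<\frac12$, and $\zeta_t$ is strictly decreasing.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together give the oracle complexity.

\begin{corollary}\label{cor:complexity}
Let $\kappa\ge C$ and $0<\varepsilon\le\Delta/2$. The least number of calls with which a deterministic method can guarantee $f(\hat x)-\fs\le\varepsilon$ on $\cF$ lies between $cT_\kappa$ and $C\bigl(T_\kappa+\log\log(2\Delta/\varepsilon)\bigr)$.
\end{corollary}

\subsection{The convex case}
For convex functions, the total count $O(\kappa^{2/(3p+1)})$ also follows by restarting the methods of \citet{kovalev2022first} or \citet{carmon2022optimal}. The next theorem shows that the advantage of convexity is already present in the per-iteration guarantee.

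\begin{theorem}\label{thm:convex}
On the convex members of $\cF$, Theorem~\ref{thm:upper} holds with $\kappa^{-1/p}(t+1)^{\frac{p+1}{2p}}$ in place of $\ab_t$ and $\kappa^{\frac2{3p+1}}$ in place of $T_\kappa$.
\end{theorem}
\begin{proof}
We show that the failed trial point $z=\cT(x,s)$ itself satisfies the conclusion of Lemma~\ref{lem:cut}. The ball $Q_s(x)$ has radius $\rho=(1-e^{-s})\theta$. The first-order optimality condition for $z$ and \eqref{eq:taylor} give, for all $w\in\cB(v,\theta)$,
\[
e^{-s}\la\nabla f(z),x-z\ra+(1-e^{-s})\la\nabla f(z),w-z\ra\ge-\tfrac{2L}{p!}\rho^{p+1}\ge-(1-e^{-s})E .
\]
By convexity, $\la\nabla f(z),x-z\ra\le f(x)-f(z)<sE$. Since $se^{-s}\le1-e^{-s}$, we get $\Theta_f(z)\ge-2E$. So the overhead in Lemma~\ref{lem:block} becomes $C\xi^{2/(p+1)}$. The proof of Theorem~\ref{thm:upper} then applies with $2^k$ in place of $\frac{2^k}{k+1}$ and with all logarithmic factors removed.
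\end{proof}

\section{Conclusion}
\textbf{Limitations.} The lower bound is for deterministic methods, and it needs a dimension proportional to the number of calls. The upper bound counts oracle calls only, on average over the iterations, and assumes that $L,\mu,\Delta$ are known. Its subproblems are nonconvex in general and are solved globally. For $p=2$, the trial step is a trust-region subproblem, but we make no claim about arithmetic cost or practical performance. We locate the transition at $T_\kappa$ only up to a constant factor, and we do not claim that the order $\frac{p+1}q$ of the last phase is optimal.

\medskip
\noindent\textbf{Conclusion and Future work.} Acceleration is compatible with global superlinear convergence in the sense of \citet{kamzolov2024optami}, on their whole function class. For deterministic methods with $O(1)$ calls per iteration, their guarantee is optimal up to a constant at the first iteration. At iteration $t\le cT_\kappa$, it can be improved by a factor of exactly the order $(t/\log t)^{(p+1)/(2p)}$. Two questions remain: \textit{What is the best decrease when the dimension is much smaller than $T_\kappa$? Can the sequence $\ab_t$ be attained without knowing $\mu$?}

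\appendix
\section{Related Works}
\citet{nesterov2006cubic} analyzed the Cubic Regularized Newton Method on star-convex functions, including those with quadratic growth. \citet{doikov2022local} proved local superlinear rates for tensor methods under uniform convexity. The class $\cF$, the requirement \eqref{eq:rate} and the question studied here are taken from \citet{kamzolov2024optami}.

For convex functions, the exponent $\frac2{3p+1}$ goes back to \citet{monteiro2013} for $p=2$. The logarithmic cost of the search in their scheme was removed by \citet{kovalev2022first} and \citet{carmon2022optimal}. Matching lower bounds under strong or uniform convexity are due to \citet{arjevani2019oracle}, \citet{kornowski2020high}, \citet{bai2025tight} and, for $q=p+1$, \citet{bai2026matched}. \citet{garg2021near} treat randomized and quantum methods on convex functions. Corollary~\ref{cor:complexity} exceeds the convex complexity by an unbounded factor. It shows that, for deterministic methods, the logarithm cannot be removed once convexity is weakened to star-convexity.

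For first-order methods on star-convex and, more generally, quasar-convex functions, \citet{hinder2020near} obtained the accelerated rate up to a logarithm by a binary search on a segment. \citet{wang2023continuized} avoided this search by randomization. \citet{ahookhosh2026quasar} study high-order proximal-point methods on quasar-convex functions.

Several of our tools have earlier sources. Lemma~\ref{lem:cut} extends the idea of the search of \citet{hinder2020near} from segments to nested balls. Acceleration through minimization over small balls is due to \citet{carmon2020ball}, in the convex case. The chains $P$ and $W$ are adapted from \citet{carmon2020lower} and \citet{nesterov2021implementable}, and the adaptive choice of orthogonal directions is standard. Prescribing a misleading slope near the queries of a deterministic method is an idea used, for example, by \citet{jordan2023deterministic} for nonsmooth stationarity. The first step in the proof of Lemma~\ref{lem:stair} is a lattice version, with shrinking slack, of the Lipschitz extension argument of \citet{mcshane1934}.

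\section{Auxiliary Lemmas for the Lower Bound}\label{ap:lemmas}

\subsection{Proof of Lemma~\ref{lem:stair}}
We use the metric
\[
\mathsf d(x,x')=\left(\|x-x'\|^2+|\psi(x)-\psi(x')|^2\right)^{1/2},
\]
in which $\psi$ is $1$-Lipschitz. Write $\mathsf d_{st}=\mathsf d(z_s,z_t)$ and $\lambda=\lambda_m$. Note that $\lambda_{j-1}\ge2\lambda_j+2\lambda$ for $1\le j\le m$.

\paragraph{Step 1: rounding the values.}
We choose $u_t\in\lambda\mathbb Z$ for the shallow queries, one at a time, so that for all shallow $s$ and $t$,
\begin{equation}
|u_t-\psi(z_t)+\lambda_0|\le\lambda_0-\lambda_{j(t)},\qquad
|u_s-u_t|\le\left(2\mathsf d_{st}-\lambda_{\max\{j(s),j(t)\}}\right)_+ .
\label{eq:invariant}
\end{equation}
Let $z_t$ be shallow, with depth $j$. Call $s<t$ a neighbor if $\|z_s-z_t\|\le6\lambda_0$. All neighbors have depth at most $j-1$, so they are shallow. For a neighbor $s$, let $k_s$ be the number $(2\mathsf d_{st}-\lambda_j)_+$ rounded down to $\lambda\mathbb Z$. Then $k_s\ge0$ and $k_s\ge2\mathsf d_{st}-\lambda_j-\lambda$. Put $I_s=[u_s-k_s,u_s+k_s]$.

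Let $I_0$ be the convex hull of the points of $\lambda\mathbb Z$ within distance $\lambda_0-\lambda_j$ of $\psi(z_t)-\lambda_0$. It contains all real numbers within distance $\lambda_0-\lambda_j-\lambda\ge0$ of $\psi(z_t)-\lambda_0$.

These intervals meet pairwise. Indeed, for neighbors $s$ and $s'$, the invariant \eqref{eq:invariant} and the triangle inequality give
\begin{gather*}
|u_s-u_{s'}|\le(2\mathsf d_{st}+2\mathsf d_{s't}-\lambda_{j-1})_+\le k_s+k_{s'},\\
|u_s-\psi(z_t)+\lambda_0|\le\lambda_0-\lambda_{j-1}+\mathsf d_{st}\le(\lambda_0-\lambda_j-\lambda)+k_s .
\end{gather*}
Hence the largest of their left endpoints lies in all of them. It belongs to $\lambda\mathbb Z$, and we take it as $u_t$. This gives the first inequality in \eqref{eq:invariant}, and the second one for neighbors. If an earlier shallow $s$ is not a neighbor, then $\mathsf d_{st}>6\lambda_0$, and the first inequality gives $|u_s-u_t|\le\mathsf d_{st}+2\lambda_0\le2\mathsf d_{st}-\lambda_0$. So \eqref{eq:invariant} is preserved. In particular,
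\begin{equation}
0\le\psi(z_t)-u_t\le2\lambda_0,\qquad|u_s-u_t|\le2\mathsf d_{st}.
\label{eq:values}
\end{equation}

\paragraph{Step 2: a local smooth approximation.}
Put $\tau=\lambda/m=m\ell$. Let $\mathcal E(\xi)=e^\xi\Psi(\xi+1)$. This function vanishes for $\xi\le-\frac12$, equals $e^\xi$ for $\xi\ge0$, and satisfies $|\mathcal E^{(k)}|\le C(1+\mathcal E)$ for $k\le p+1$. Define
\[
g_t(x)=\frac{\psi(x)-u_t-2\sqrt{\tau^2+\mathsf d(x,z_t)^2}}{\tau},\qquad
\Sigma=m+\sum_{t\text{ shallow}}\mathcal E(g_t),\qquad V=\tau\log\frac\Sigma m .
\]
By \eqref{eq:values}, $\tau g_t(x)\le2\lambda_0-\mathsf d(x,z_t)$. So the $t$-th term vanishes near $x$ unless $\|x-z_t\|<3\lambda_0$. The shallow queries that satisfy this inequality are within distance $6\lambda_0$ of each other, and hence have distinct depths. Thus at most $m$ terms contribute near any point. It follows that
\begin{equation}
0\le V\le2\lambda_0+\tau,\qquad\sum_t|\mathcal E^{(k)}(g_t)|\le C\,\Sigma\quad(k\le p+1).
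\label{eq:overlap}
\end{equation}
Since $\tau|\la\nabla g_t,\xi\ra|\le2\|\xi\|+3|\la\nabla\psi,\xi\ra|$, we get
\begin{equation}
|\la\nabla V,\xi\ra|\le C\bigl(\|\xi\|+|\la\nabla\psi,\xi\ra|\bigr).
\label{eq:dV}
\end{equation}
By \eqref{eq:chainbounds}, the $k$-th derivative of the map $x\mapsto(x,\psi(x))/\tau$ has norm at most $C\ell^{-k}$ for $1\le k\le p+1$. The derivatives of $\sqrt{1+\|\cdot\|^2}$ of positive order are bounded independently of the dimension. The chain rule therefore gives $\|D^kg_t\|\le C\ell^{-k}$. By \eqref{eq:overlap}, $\|D^k\Sigma\|\le C\ell^{-k}\Sigma$, and so $\|D^kV\|\le C\tau\ell^{-k}$.

Let $z_s$ be shallow, and put $\pi_s=\psi(z_s)-u_s\ge0$. By \eqref{eq:values}, $\tau g_t(z_s)\le\pi_s$ for all shallow $t$, while $\tau g_s(z_s)=\pi_s-2\tau$. Therefore
\[
\pi_s-\tau(2+\log m)\le V(z_s)\le\pi_s+\tau .
\]
Since $\|\nabla(\psi-V)\|\le Cm$, we obtain
\begin{equation}
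|\psi-V-u_s|\le\tau(2+\log m)+Cm\ell\le\lambda/4\qquad\text{on }\cB(z_s,\ell).
\label{eq:near}
\end{equation}

\paragraph{Step 3: the staircase.}
Fix a nondecreasing $C^\infty$ function $\operatorname{St}$ with $\operatorname{St}=0$ on $[-\frac14,\frac14]$ and $\operatorname{St}(\xi+1)=\operatorname{St}(\xi)+1$. Define
\[
u=\lambda\operatorname{St}\left(\frac{\psi-V}\lambda\right).
\]
By \eqref{eq:near} and $u_s\in\lambda\mathbb Z$, we have $u=u_s$ on $\cB(z_s,\ell)$ for each shallow $s$. If $z_t$ is deep, then every later query within distance $6\lambda_0$ of it is also deep. So only earlier queries contribute to $V$ near $z_t$. This proves (a). Next, $|\psi-u|\le V+\lambda\le3\lambda_0$, and the slope bound in (b) follows from \eqref{eq:dV}. Finally, $\|D^k(\psi-V)\|\le C\tau\ell^{-k}$ and $\tau\le\lambda\le\lambda_0$, so the chain rule gives (c). \qed

\subsection{Proof of Lemma~\ref{lem:frame}}
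Let $s=\|x\|$. Since $\|\xs\|\le3$ and $\gamma''=0$ on $[0,4]$,
\[
\beta[\Gamma](x)\ge\gamma'(s)(s-3)-\gamma(s)=\int_0^s\gamma''(\xi)(\xi-3)\,d\xi\ge0 .
\]
If $\varrho\ge9$, then $s\ge\frac23\varrho\ge6$, and the integral is at least $c\varrho^q$. Also, $\beta[h^2]=h^2$. Hence
\[
\beta[h^2+\Gamma]\ge c(1+\varrho^q)\qquad\text{outside }\ \mathcal N=\{|h|\le\tfrac14,\ \varrho\le9\}.
\]
Fix a compactly supported $Z\in C^\infty(\R^2)$ such that $Z(h,\xi)=\xi$ on a neighborhood of $[-\frac14,\frac14]\times[0,81]$ and $Z(h,\xi)=0$ for $h\ge\frac12$. Then $|\beta[Z(h,\varrho^2)]|\le C$ on $\R^d$, and $\beta[Z(h,\varrho^2)]=\varrho^2\ge9^{2-q}\varrho^q$ on $\mathcal N$. So, for a small constant $c'>0$, the function
\[
F_0=h^2+\Gamma+c'Z(h,\varrho^2)
\]
satisfies $\beta[F_0]\ge c_0\varrho^q$. Near $\xs$ it equals $h^2+c'\varrho^2$, so its value and gradient vanish at $\xs$.

It remains to bound $D^{p+1}F_0$. For $Z(h,\varrho^2)$, and for $\Gamma$ on $\{\|x\|\le5\}$, the chain rule gives a bound independent of $d$. For $s\ge5$, the function $\gamma(s)$ is $\frac{s^q}{q(q-1)}$ plus an affine function. The $(p+1)$-st derivative of $\|x\|^a$ has norm at most $C\|x\|^{a-p-1}$ for $a\in\{1,q\}$, which is bounded on $\{\|x\|\geq5\}$ because $q\le p$. \qed

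\subsection{Proof of Lemma~\ref{lem:cutoff}}
Let $\xi_t(x)=m\|x-z_t\|/\ell$, and put $g=2\sum_{t=1}^Ne^{-\xi_t^2}$ and $\chi=\Psi(g)$. At a query, $g\ge2$. Outside $S$, we have $g\le2Ne^{-m^2}<\frac12$. This proves the first two claims.

The derivatives of $\chi$ vanish where $g>1$, so assume that $g\le1$. The $k$-th derivative of $e^{-\xi_t^2}$ has norm at most $C(m/\ell)^k(1+\xi_t)^ke^{-\xi_t^2}$. The terms with $\xi_t\le m$ contribute at most $C(m^2/\ell)^kg$ in total, and the other terms contribute at most $C(m^2/\ell)^kNe^{-m^2}$. Thus $\|D^kg\|\le C(m^2/\ell)^k$, and the chain rule gives the same bound for $\chi$. \qed

\end{document}
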